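# Counting critical angles in a polyhedral cone: a threshold at the right angle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iusem and Seeger showed that an acute polyhedral cone with $p$ generators has at most $r_p=\frac12(3^p+1)-2^p$ proper critical angles, and conjectured that this bound is attained. We prove their conjecture. We then show that the exponential growth rate jumps as soon as acuteness is relaxed: for every $\theta>\pi/2$ there are simplicial cones in $\mathbb R^p$ with maximal angle below $\theta$ and at least a constant times $3.086^p$ proper critical angles. These cones are built from polytopes with many double normals. We also prove that the largest number of double normals of a polytope with $m$ facets, counted up to translation and with no restriction on the dimension, has an exponential growth rate strictly between 3 and 4. For cones that are not acute, the exact rate remains open.

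## 1. Introduction

We begin by fixing the terminology. Let $K\subset\mathbb R^d$ be a closed convex cone other than $\{0\}$ and $\mathbb R^d$, and let $K^+$ be its dual cone. The *maximal angle* $\theta_{\max}(K)$ is the largest angle between two unit vectors of $K$. The cone is *acute* if $\theta_{\max}(K)\le\pi/2$. The first-order conditions of this maximization problem lead to the following notion, due to Iusem and Seeger [3, 4].

**Definition 1.** *Two unit vectors $u,v\in K$ form a critical pair if*
$$v-\langle u,v\rangle u\in K^+,\qquad u-\langle u,v\rangle v\in K^+ .$$
*The pair is proper if $|\langle u,v\rangle|\ne1$. The angular spectrum $\Omega(K)$ is the set of angles formed by the proper critical pairs.*

This paper is about the size of $\Omega(K)$ when $K=\operatorname{cone}\{g^1,\dots,g^p\}$ is polyhedral. If $u=\sum x_ig^i$ and $v=\sum y_ig^i$ with $x,y\ge0$, the pair of index sets $(\operatorname{supp}x,\operatorname{supp}y)$ is called a *configuration* of $(u,v)$. The next statement collects Theorem 6 and Corollaries 5–7 of [4].

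**Theorem 1 (Iusem–Seeger).** *Let $K$ be a polyhedral cone with $p$ generators. Proper critical pairs with a common configuration form the same angle, and*
$$\operatorname{card}\Omega(K)\le s_p=2^{p-1}(2^p+1)-3^p .$$
*If $K$ is acute, the two sets in a configuration of a proper critical pair are disjoint, and*
$$\operatorname{card}\Omega(K)\le r_p=\tfrac12(3^p+1)-2^p .$$

Here $r_p$ is the number of unordered pairs of disjoint nonempty subsets of $\{1,\dots,p\}$. It is conjectured in [4, Section 4.4] that some acute cone attains $r_p$, for every $p\ge2$.

Theorem 1 raises a second question. Overlapping configurations do occur in cones that are not acute [4, Example 1], but they might merely take the place of disjoint ones. Does acuteness really affect how large the spectrum can be?

We settle both points. Denote by $c(p,\theta)$ the largest cardinality of $\Omega(K)$ among the cones, of any dimension, with $p$ generators and $\theta_{\max}(K)\le\theta$. Theorems 2 and 4 give
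$$
\begin{aligned}
c(p,\theta)&=r_p &&\text{if } 0<\theta\le\pi/2,\ p\ge2,\\
c(p,\theta)&\ge 2\cdot 8237^{\lfloor (p-4)/8\rfloor} &&\text{if } \theta>\pi/2,\ p\ge4 .
\end{aligned}
$$
Note that $8237^{1/8}>3.086$. The exponential growth rate is therefore exactly 3 up to the right angle, and beyond it the rate exceeds 3 by a margin independent of $\theta$. We do not determine the exact rate for $\theta>\pi/2$, where the upper bound is still the value 4 given by Theorem 1.

Gourion and Seeger [2] have studied the computation of angular spectra and, experimentally, their size for random polyhedral cones. Seeger and Torki [9] treat the cones whose only proper critical angle is the maximal one. We know of no earlier proof of the conjecture and of no earlier cone with more than $r_p$ proper critical angles. Our construction passes through double normals, the Euclidean counterpart of critical pairs (see Kuiper [5]). Pach and Swanepoel [7] count the double normals joining two points of a finite set in fixed dimension. In our problem the endpoints may lie on arbitrary faces, and the dimension is free.

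Section 2 shows how to separate coinciding critical angles and proves the conjecture. It also disproves a second conjecture of [4], on the uniqueness of critical pairs. Section 3 constructs polytopes with many double normals, and Section 4 converts them into cones. Section 5 bounds the number of double normals of an arbitrary polytope.

## 2. Critical angles and perturbation

### 2.1. Preliminary results

We write $\mathbf 1$ for a vector of ones, $\mathbf 1_A$ for the indicator vector of a set $A$, and $e_i$ for a canonical vector. Inequalities between vectors are componentwise.

Several systems of the form
$$E(\zeta,\zeta^*,\omega)=0,\qquad \zeta\ge0,\quad\zeta^*\ge0,\quad\langle\zeta,\zeta^*\rangle=0 \tag{1}$$
will appear, where $\zeta,\zeta^*\in\mathbb R^n$, $\omega\in\mathbb R^k$, and $E$ is analytic with values in $\mathbb R^{n+k}$. We abbreviate the last three conditions to $0\le\zeta\perp\zeta^*\ge0$.

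A *variation* of a solution is a vector in the kernel of the differential of $E$ that vanishes at every coordinate where $(\zeta,\zeta^*)$ vanishes. The solution is *regular* if $\zeta+\zeta^*>0$ and its only variation is zero. The following fact is standard.

**Lemma 1.** *If $E$ depends analytically on a parameter, a regular solution extends, for nearby values of the parameter, to an analytic family of regular solutions with the same supports.*

*Proof.* Keep the $n$ vanishing coordinates at zero. There remain $n+k$ equations in $n+k$ unknowns with an invertible Jacobian, so the implicit function theorem applies. The other $n$ coordinates of $(\zeta,\zeta^*)$ stay positive by continuity. □

A positive definite symmetric matrix $M$ of order $p$ is the Gramian matrix of a basis $g^1,\dots,g^p$ of $\mathbb R^p$. Let $K_M$ be the simplicial cone generated by this basis. We do not require the generators to have unit length. The function $M\mapsto\theta_{\max}(K_M)$ is continuous, because its cosine is the minimum of $x^TMy/\sqrt{(x^TMx)(y^TMy)}$ over $x,y$ in the standard simplex.

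Consider the system
$$z=My-\sigma Mx,\qquad w=Mx-\sigma My,\qquad 0\le(x,y)\perp(z,w)\ge0, \tag{2}$$
in which we always require $x\neq0$, $y\ne0$ and $0<|\sigma|<1$. Complementarity gives
$$x^TMy=\sigma\,x^TMx=\sigma\,y^TMy .$$
We may thus scale a solution so that $x^TMx=y^TMy=1$. The vectors $u=\sum x_ig^i$ and $v=\sum y_ig^i$ then form a proper critical pair of $K_M$ with angle $\arccos\sigma$.

System (2) is homogeneous in $(x,y,z,w)$ and has one equation fewer than (1). We adapt the definition accordingly.

**Definition 2.** *A solution $(x,y,z,w,\sigma)$ of (2) is regular if $x+z>0$, $y+w>0$, and its only variations are the multiples of $(x,y,z,w,0)$.*

A regular solution becomes regular in the sense of (1) once we fix the value of $x^TMx$, or of a positive coordinate of $x$. Conversely, if adding one scalar equation makes a solution regular in the sense of (1), then it is regular in the sense of Definition 2.

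### 2.2. Separating the angles

Different critical pairs may form the same angle. For regular solutions, such coincidences disappear under perturbation. A genericity statement in the same spirit, for lengths of double normals, appears in [8].

**Proposition 1.** *Let $M$ be positive definite. Suppose that (2) has $\nu$ regular solutions whose unordered configurations $\{\operatorname{supp}x,\operatorname{supp}y\}$ are pairwise different. Then there are positive definite matrices $M'$ arbitrarily close to $M$ with $\operatorname{card}\Omega(K_{M'})\ge\nu$.*

*Proof.* Normalize by $x^TMx=1$. By Lemma 1, the $\nu$ solutions extend analytically to a ball around $M$ in the space of symmetric matrices. Along each branch,
$$x^TMx=y^TMy=1,\qquad\sigma=x^TMy .$$
Let a dot denote a directional derivative. The supports are constant, so $\dot x^Tz=0$, and hence
$$\dot x^TMy=\sigma\,\dot x^TMx=-\tfrac\sigma2\,x^T\dot Mx .$$
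Likewise $x^TM\dot y=-\frac\sigma2y^T\dot My$. The gradient of $\sigma$ with respect to $M$ is therefore
$$\frac12\,[\,x\ \ y\,]\begin{bmatrix}-\sigma&1\\1&-\sigma\end{bmatrix}[\,x\ \ y\,]^T .$$
Since $|\sigma|<1$, the vectors $x,y$ are independent and the middle matrix is invertible. So the range of the gradient is $\operatorname{span}\{x,y\}$.

This plane meets $\mathbb R^p_+$ exactly in $\operatorname{cone}\{x,y\}$. Indeed, if $sx+ty\ge0$, then taking inner products with $w$ and with $z$ gives $s(1-\sigma^2)\ge0$ and $t(1-\sigma^2)\ge0$. Thus the gradient determines the unordered configuration.

It follows that the $\nu$ functions $\sigma$ have pairwise different gradients. The difference of any two is a nonconstant analytic function, whose zero set is closed and nowhere dense. Choose $M'$ outside these finitely many sets. □

Not every critical pair is regular, or even isolated. At the end of [4, Section 4.1] it is conjectured that a configuration carries only one critical pair when the angle differs from $\pi/2$. This fails for every angle.

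*Example 1.* Let $f,g\in\mathbb R^2$ be unit vectors forming an angle $\theta\in\,]0,\pi[$. Let $K\subset\mathbb R^2\times\mathbb R^2$ be generated by $(f,0),(0,f),(g,0),(0,g)$. For $0<\varphi<\pi/2$, put
$$u=(f\cos\varphi,f\sin\varphi),\qquad v=(g\cos\varphi,g\sin\varphi).$$
The vectors $g-f\cos\theta$ and $f-g\cos\theta$ have nonnegative inner products with both $f$ and $g$. Hence all these pairs are critical, with angle $\theta$ and configuration $(\{1,2\},\{3,4\})$.

### 2.3. Acute cones

Iusem and Seeger report in [4] a cone with a critical pair for every disjoint configuration, but with many equal angles, and they suggest perturbing it. Proposition 1 allows us to carry out their suggestion.

**Lemma 2.** *Let $0<\gamma<1$ and $M=(1-\gamma)I+\gamma\mathbf 1\mathbf 1^T$. For any disjoint nonempty $A,B\subset\{1,\dots,p\}$, system (2) has a regular solution with configuration $(A,B)$.*

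*Proof.* Put $\rho_A=\sqrt{\gamma+(1-\gamma)/|A|}$, define $\rho_B$ in the same way, and let
$$x=\frac{\mathbf 1_A}{|A|\rho_A},\qquad y=\frac{\mathbf 1_B}{|B|\rho_B},\qquad\sigma=\frac{\gamma}{\rho_A\rho_B}\in\,]0,1[ .$$
The vector $Mx$ equals $\rho_A$ on $A$ and $\gamma/\rho_A<\rho_A$ elsewhere, and similarly for $My$. So $z=My-\sigma Mx$ vanishes on $A$ and is positive elsewhere. In the same way, $w$ vanishes on $B$ and is positive elsewhere.

A variation has $\dot x$ supported in $A$ and $\dot y$ supported in $B$, and it satisfies
$$M_{AB}\dot y_B=\sigma M_{AA}\dot x_A+\dot\sigma M_{AA}x_A,\qquad M_{BA}\dot x_A=\sigma M_{BB}\dot y_B+\dot\sigma M_{BB}y_B .$$
The left-hand sides are constant vectors, and $\mathbf 1$ is an eigenvector of the invertible matrices $M_{AA}$ and $M_{BB}$. Hence $\dot x=sx$ and $\dot y=ty$ for some scalars $s,t$. The equations become $\sigma t=\sigma s+\dot\sigma$ and $\sigma s=\sigma t+\dot\sigma$. They force $\dot\sigma=0$ and $s=t$. □

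**Theorem 2.** *Let $p\ge2$ and $0<\theta\le\pi/2$. There is a simplicial cone $K\subset\mathbb R^p$ with $\theta_{\max}(K)<\theta$ and exactly $r_p$ proper critical angles. Consequently $c(p,\theta)=r_p$.*

*Proof.* Take $M$ as in Lemma 2, with $\cos\theta<\gamma<1$. For $x,y\ge0$,
$$x^TMy\ge\gamma(\mathbf 1^Tx)(\mathbf 1^Ty)\ge\gamma\sqrt{(x^TMx)(y^TMy)},$$
so $\theta_{\max}(K_M)<\theta$. This inequality persists near $M$. Lemma 2 and Proposition 1 give a nearby cone with at least $r_p$ proper critical angles. Theorem 1 supplies the upper bound. □

## 3. Polytopes with many double normals

**Definition 3.** *A double normal of a polytope $P$ is an ordered pair of distinct points $\xi,\eta\in P$ such that $\langle\eta-\xi,\cdot\rangle$ attains its minimum over $P$ at $\xi$ and its maximum at $\eta$.*

In this section and the next, polytopes are given in *standard form*
$$P=\{\xi\in\mathbb R^m_+:\ V\xi=b\},$$
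where $V$ has full row rank and $P$ is nonempty and bounded. By linear programming duality, the double normals correspond to the solutions with $\xi\ne\eta$ of
$$
\begin{gathered}
\alpha=\eta-\xi+V^T\lambda,\qquad \beta=\xi-\eta+V^T\mu,\qquad V\xi=V\eta=b,\\
0\le(\xi,\eta)\perp(\alpha,\beta)\ge0 .
\end{gathered}\tag{3}
$$
This is a system of type (1), with $\omega=(\lambda,\mu)$. Its equations are linear, so a regular solution is determined by $(\operatorname{supp}\xi,\operatorname{supp}\eta)$.

Call a solution of (3) *good* if it is regular and satisfies $\langle b,\lambda\rangle>0$ and $\langle b,\mu\rangle>0$. Complementarity yields
$$\langle b,\lambda\rangle+\langle b,\mu\rangle=\|\xi-\eta\|^2,$$
so every good solution gives a double normal.

**Lemma 3.** *For the simplex $\{\xi\in\mathbb R^a_+:\mathbf 1^T\xi=1\}$, with $a\ge2$, system (3) has $2r_a$ good solutions in which $\xi$ and $\eta$ have disjoint supports.*

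*Proof.* For an ordered pair of disjoint nonempty sets $A,B$, take
$$\xi=\mathbf 1_A/|A|,\qquad\eta=\mathbf 1_B/|B|,\qquad\lambda=1/|A|,\qquad\mu=1/|B| .$$
Then $\alpha$ vanishes on $A$ and is positive elsewhere, and the same holds for $\beta$ and $B$. A variation satisfies $\dot\xi=\dot\lambda\mathbf 1_A$ and $\mathbf 1^T\dot\xi=0$, so $\dot\xi=0$ and $\dot\lambda=0$. Likewise $\dot\eta=0$ and $\dot\mu=0$. □

The next proposition is the source of the exponential gain. We multiply $P$ by a simplex and let the copy of $P$ grow slightly toward one vertex of the simplex. This is a deformed product, a construction familiar from worst-case examples in linear programming [1]. The deformation creates new double normals whose two endpoints both lie near the enlarged copy.

**Proposition 2.** *Suppose that (3) has $\nu$ good solutions for $P$, and let $a\ge2$. For all small $\varepsilon>0$, the system (3) associated with*
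$$P_\varepsilon=\{(\xi,\xi')\in\mathbb R^m_+\times\mathbb R^a_+:\ V\xi-\varepsilon\xi'_1b=b,\ \ \mathbf 1^T\xi'=1\}$$
*has at least $(2r_a+3^{a-1})\,\nu$ good solutions.*

*Proof.* The set $P_\varepsilon$ is a polytope in standard form. Its equations (3) fall into two groups:
$$
\begin{gathered}
\alpha=\eta-\xi+V^T\lambda,\qquad \beta=\xi-\eta+V^T\mu,\\
V\xi=(1+\varepsilon\xi_1')b,\qquad V\eta=(1+\varepsilon\eta_1')b,
\end{gathered}\tag{4}
$$
$$
\begin{gathered}
\alpha'=\eta'-\xi'+\lambda'\mathbf 1-\varepsilon\langle b,\lambda\rangle e_1,\qquad
\beta'=\xi'-\eta'+\mu'\mathbf 1-\varepsilon\langle b,\mu\rangle e_1,\\
\mathbf 1^T\xi'=\mathbf 1^T\eta'=1 .
\end{gathered}\tag{5}
$$
Fix a good solution for $P$, and write $\Lambda=\langle b,\lambda\rangle>0$ and $\Lambda^*=\langle b,\mu\rangle>0$ for its values. We extend it in two ways.

*First family.* At $\varepsilon=0$, groups (4) and (5) are the uncoupled systems of $P$ and of the simplex. Lemmas 3 and 1 give $2r_a$ regular solutions for small $\varepsilon$. In these, $\xi'$ and $\eta'$ have disjoint supports.

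*Second family.* Choose disjoint sets $A,B\subset\{2,\dots,a\}$, possibly empty. There are $3^{a-1}$ choices. Keep the supports of the unprimed unknowns, and require that

- $\xi'$ vanish outside $\{1\}\cup A$, and $\alpha'$ vanish on $\{1\}\cup A$;
- $\eta'$ vanish outside $\{1\}\cup B$, and $\beta'$ vanish on $\{1\}\cup B$.

This makes (4)–(5) a square linear system. Substitute
$$\xi'=e_1+\varepsilon\hat\xi,\qquad\eta'=e_1+\varepsilon\hat\eta,\qquad(\alpha',\beta',\lambda',\mu')=\varepsilon(\hat\alpha,\hat\beta,\hat\lambda,\hat\mu),$$
and cancel the factor $\varepsilon$ in (5). The resulting system is equivalent to the original one for $\varepsilon>0$, and its coefficients are polynomials in $\varepsilon$.

At $\varepsilon=0$, group (4) has the fixed solution as its only solution. The other group then reads
$$\hat\alpha=\hat\eta-\hat\xi+\hat\lambda\mathbf 1-\Lambda e_1,\qquad\hat\beta=\hat\xi-\hat\eta+\hat\mu\mathbf 1-\Lambda^*e_1,\qquad\mathbf 1^T\hat\xi=\mathbf 1^T\hat\eta=0 .$$
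Put $t=\hat\xi_1-\hat\eta_1$. The first coordinates give $\hat\lambda=\Lambda+t$ and $\hat\mu=\Lambda^*-t$. The coordinates in $A$ and $B$, together with the two sums, give
$$\hat\xi=\hat\lambda\,(\mathbf 1_A-|A|e_1),\qquad\hat\eta=\hat\mu\,(\mathbf 1_B-|B|e_1).$$
Hence the system has exactly one solution, namely the one with
$$t=\frac{|B|\Lambda^*-|A|\Lambda}{1+|A|+|B|}.$$

Since $-\Lambda<t<\Lambda^*$, both $\hat\lambda$ and $\hat\mu$ are positive. Thus $\hat\xi_i>0$ for $i\in A$, and $\hat\alpha_i=\hat\eta_i+\hat\lambda>0$ for $i\notin\{1\}\cup A$. The corresponding statements hold for $\hat\eta$ and $\hat\beta$.

For small $\varepsilon>0$ the system remains invertible and these inequalities persist, while $\xi'_1$ and $\eta'_1$ are close to 1. We obtain a regular solution with
$$\operatorname{supp}\xi'=\{1\}\cup A,\qquad\operatorname{supp}\eta'=\{1\}\cup B .$$

All the solutions constructed have different pairs of supports. As $\varepsilon\to0$, the quantities $\langle b,\lambda\rangle+\lambda'$ and $\langle b,\mu\rangle+\mu'$ have limits at least $\Lambda$ and $\Lambda^*$, respectively. So the solutions are good for small $\varepsilon$. □

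For $a=8$ the factor in Proposition 2 is $6050+2187=8237$, whereas $3^8=6561$.

**Corollary 1.** *For each $m\ge2$, there is a polytope in standard form in $\mathbb R^m$ for which (3) has at least $2\cdot8237^{\lfloor(m-2)/8\rfloor}$ good solutions.*

*Proof.* Let $n=\lfloor(m-2)/8\rfloor$. Start from the simplex of Lemma 3 with $a=m-8n\ge2$, and apply Proposition 2 with $a=8$ a total of $n$ times. □

## 4. Angular spectra beyond the right angle

### 4.1. Almost acute cones

At the cost of two extra generators, all the regular solutions of (3) can be turned into critical angles of a single cone. This cone can be taken as close to acute as we wish.

**Theorem 3.** *Let $P\subset\mathbb R^m$ be a polytope in standard form for which (3) has $\nu$ regular solutions. For every $\theta>\pi/2$ there is a simplicial cone $K\subset\mathbb R^{m+2}$ with $\theta_{\max}(K)<\theta$ and $\operatorname{card}\Omega(K)\ge\nu$.*

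*Proof.* Since $P$ is nonempty and bounded, $\ker V\cap\mathbb R^m_+=\{0\}$. By Gordan's alternative, the row space of $V$ contains a positive vector, and so it has a basis of positive vectors. Row operations on $(V,b)$ only change the coordinates of $\lambda$ and $\mu$. We may therefore assume that $V$ has positive entries.

*Step 1: eliminating the multipliers.* Keep the complementarity conditions of (3) and deform its equations into
$$
\begin{gathered}
\alpha=\eta-\gamma\xi+V^T\lambda,\qquad\beta=\xi-\gamma\eta+V^T\mu,\\
V\xi=b+\delta(\mu+\gamma\lambda),\qquad V\eta=b+\delta(\lambda+\gamma\mu).
\end{gathered}
$$
System (3) is the case $(\gamma,\delta)=(1,0)$. By Lemma 1, we can fix $\gamma\in\,]0,1[$ and $\delta>0$ so that all $\nu$ solutions persist with their supports.

Put $\varepsilon=\delta(1-\gamma^2)$. The last two equations are equivalent to
$$\varepsilon\lambda=V(\eta-\gamma\xi)-(1-\gamma)b,\qquad\varepsilon\mu=V(\xi-\gamma\eta)-(1-\gamma)b .$$
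Let $N=V^TV+\varepsilon I$ and $q=V^Tb$. Eliminating $\lambda$ and $\mu$, we obtain $\nu$ regular solutions of
$$
\begin{gathered}
\varepsilon\alpha=N(\eta-\gamma\xi)-(1-\gamma)q,\qquad\varepsilon\beta=N(\xi-\gamma\eta)-(1-\gamma)q,\\
0\le(\xi,\eta)\perp(\alpha,\beta)\ge0 .
\end{gathered}\tag{6}
$$

*Step 2: adding two generators.* Define
$$G=\begin{bmatrix}1&\gamma\\\gamma&1\end{bmatrix},\qquad M_\tau=\begin{bmatrix}N&-\tau q\mathbf 1^T\\-\tau\mathbf 1q^T&G\end{bmatrix},$$
where $\mathbf 1\in\mathbb R^2$. The matrix $M_0$ is positive definite with nonnegative entries, so $K_{M_0}$ is acute. Hence $M_\tau$ is positive definite and $\theta_{\max}(K_{M_\tau})<\theta$ for small $\tau>0$.

In system (2) for $M_\tau$, write
$$x=(\tau\xi,x^\circ),\quad y=(\tau\eta,y^\circ),\quad z=(\tau\varepsilon\alpha,z^\circ),\quad w=(\tau\varepsilon\beta,w^\circ),$$
and normalize by $x^\circ_1=1$. For $\tau>0$ the equations are equivalent to
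$$
\begin{aligned}
\varepsilon\alpha&=N(\eta-\sigma\xi)-\langle\mathbf 1,y^\circ-\sigma x^\circ\rangle q,\\
\varepsilon\beta&=N(\xi-\sigma\eta)-\langle\mathbf 1,x^\circ-\sigma y^\circ\rangle q,
\end{aligned}\tag{7}
$$
$$
\begin{aligned}
z^\circ&=G(y^\circ-\sigma x^\circ)-\tau^2\langle q,\eta-\sigma\xi\rangle\mathbf 1,\\
w^\circ&=G(x^\circ-\sigma y^\circ)-\tau^2\langle q,\xi-\sigma\eta\rangle\mathbf 1 .
\end{aligned}\tag{8}
$$

At $\tau=0$, group (8) is system (2) for $G$. By Lemma 2 and its proof, it has the regular solution $x^\circ=e_1$, $y^\circ=e_2$, $\sigma=\gamma$. For these values, (7) reduces to (6). We thus have $\nu$ solutions of (7)–(8) at $\tau=0$.

These solutions are regular. Indeed, (8) and the normalization force a variation to vanish in $x^\circ,y^\circ,z^\circ,w^\circ$ and $\sigma$. What remains is a variation for (6), which is zero.

By Lemma 1, system (2) for $M_\tau$ has $\nu$ regular solutions for small $\tau>0$. Their configurations are
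$$\big(\operatorname{supp}\xi\cup\{m+1\},\ \operatorname{supp}\eta\cup\{m+2\}\big).$$
These are pairwise different even as unordered pairs, because only the first set contains $m+1$. Proposition 1 and the continuity of $\theta_{\max}$ complete the proof. □

We arrive at the main result.

**Theorem 4.** *For every $\theta>\pi/2$ and every $p\ge4$, there is a simplicial cone $K\subset\mathbb R^p$ with*
$$\theta_{\max}(K)<\theta,\qquad\operatorname{card}\Omega(K)\ge2\cdot8237^{\lfloor(p-4)/8\rfloor}.$$
*In particular, $\liminf_{p\to\infty}c(p,\theta)^{1/p}\ge8237^{1/8}>3.086$ for $\theta>\pi/2$, whereas $\lim_{p\to\infty}c(p,\theta)^{1/p}=3$ for $0<\theta\le\pi/2$.*

*Proof.* Apply Theorem 3 to the polytope of Corollary 1 with $m=p-2$. The last assertion follows from Theorem 2. □

### 4.2. A cone with thirteen generators

If the maximal angle is unrestricted, the two extra generators are unnecessary. The bound $r_p$ can then be exceeded with fairly few generators.

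**Proposition 3.** *Let $P\subset\mathbb R^m$ be a polytope in standard form for which (3) has $\nu$ good solutions. Then some simplicial cone in $\mathbb R^m$ has at least $\nu/2$ proper critical angles.*

*Proof.* Let $\Pi$ be the orthogonal projector onto $\ker V$, and let $q$ be the vector with $Vq=b$ and $\Pi q=0$. For $\varepsilon>0$, the matrix
$$M_\varepsilon=\Pi+\varepsilon qq^T+\varepsilon^2I$$
is positive definite. In system (2) for $M_\varepsilon$, substitute
$$\sigma=-1+\varepsilon t,\qquad z=\varepsilon t\xi,\qquad w=\varepsilon t\eta,$$
where $t>0$ is a new unknown, and add the equation $t=\langle q,x+y\rangle$.

The difference and the sum of the two equations in (2) become
$$\eta-\xi=M_\varepsilon(x-y),\qquad\varepsilon t(\xi+\eta)=(2-\varepsilon t)M_\varepsilon(x+y).$$
Replace the second equation by its images under $\Pi$ and $\varepsilon^{-1}V$, which together are equivalent to it:
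$$
\begin{aligned}
\varepsilon t\,\Pi(\xi+\eta)&=(2-\varepsilon t)(1+\varepsilon^2)\,\Pi(x+y),\\
t\,V(\xi+\eta)&=(2-\varepsilon t)\big(tb+\varepsilon V(x+y)\big).
\end{aligned}
$$
The first of these is read as an equation in $\ker V$, so the system is of type (1). At $\varepsilon=0$, apart from the equation defining $t$, it reduces to
$$\eta-\xi=\Pi(x-y),\qquad\Pi(x+y)=0,\qquad V(\xi+\eta)=2b .$$
These equations say that $V\xi=V\eta=b$ and that both $2x-(\eta-\xi)$ and $2y-(\xi-\eta)$ lie in the range of $V^T$. This is (3), with $\alpha=2x$, $\beta=2y$ and the multipliers eliminated. At a good solution,
$$t=\tfrac12\langle q,V^T(\lambda+\mu)\rangle=\tfrac12\langle b,\lambda+\mu\rangle>0,$$
and $x,y\ne0$ because $\xi\ne\eta$.

Lemma 1 now gives $\nu$ regular solutions of (2) for small $\varepsilon>0$, all with $-1<\sigma<0$. The supports of $x$ and $y$ are the complements of those of $\xi$ and $\eta$, so the ordered configurations are pairwise different. At least $\nu/2$ of them differ as unordered pairs, and Proposition 1 applies. □

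**Corollary 2.** *There is a simplicial cone in $\mathbb R^{13}$ with at least $816\,270$ proper critical angles, whereas $r_{13}=788\,970$.*

*Proof.* Lemma 3 with $a=7$ gives $1932$ good solutions. Proposition 2 with $a=6$ multiplies this number by $602+243=845$. Now apply Proposition 3. □

We do not claim that 13 is the smallest value of $p$ for which $r_p$ can be exceeded.

## 5. An application to double normals

Let $D(P)$ be the number of vectors $\eta-\xi$ arising from double normals $(\xi,\eta)$ of a polytope $P$. Thus $D(P)$ counts double normals up to translation. Let $D_m$ be the largest value of $D(P)$ over all polytopes, of any dimension, with at most $m$ facets.

The regular simplex gives $D_m\ge2r_m\sim3^m$. A count of pairs of faces, as in Case 1 below, gives $D_m\le4^m$. We show that neither exponential rate is the right one.

We use McMullen's Upper Bound Theorem [6] in the following form (see [10, Section 8.4]). Let $R$ be a polytope of dimension $e\ge1$ with at most $m$ vertices, and let $s>0$. Then
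$$\sum_{F\ne R}s^{1+\dim F}\le\sum_{i=0}^eh_i\,s^i(1+s)^{e-i},\qquad h_i=h_{e-i}=\binom{m-e-1+i}{i}\quad(i\le e/2). \tag{9}$$
The left-hand sum runs over the faces of $R$, including the empty face, whose dimension is $-1$.

**Lemma 4.** *Let $R$ be a polytope with at most $m$ vertices and dimension at most $\kappa m$. For $s,t\in\,]0,1]$,*
$$\sum_Fs^{1+\dim F}\le1+2\Big[(1+s)\,t^{-\kappa/2}\,(1+s-st)^{\kappa-1}\Big]^m,$$
*where the sum runs over all faces of $R$.*

*Proof.* Let $e=\dim R$. The face $R$ contributes at most 1. In (9), a term with $i>e/2$ is no larger than the term with index $e-i$. So the other faces contribute at most
$$2(1+s)^e\sum_{i\le e/2}\binom{m-e-1+i}{i}\Big(\frac s{1+s}\Big)^i ,$$
a bound that also holds for $e=0$. Multiply the $i$-th term by $t^{i-e/2}\ge1$ and extend the sum to all $i\ge0$. The binomial series gives the bound
$$2(1+s)^m\,t^{-e/2}\,(1+s-st)^{e-m},$$
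which is nondecreasing in $e$. □

**Theorem 5.** *The limit $\lim_{m\to\infty}D_m^{1/m}$ exists, and*
$$3.086<\lim_{m\to\infty}D_m^{1/m}\le3.993 .$$

*Proof.* A double normal of $P$ and a double normal of $Q$ combine into a double normal of $P\times Q$. Hence $D_{m+m'}\ge D_mD_{m'}$ for $m,m'\ge2$, and the limit exists by Fekete's lemma.

*Lower bound.* For a regular solution of (3), one has
$$\langle\eta-\xi,\zeta\rangle=\langle\alpha,\zeta\rangle-\langle\lambda,b\rangle\qquad\forall\zeta\in P .$$
The minimizers of this function are the points of $P$ supported in $\operatorname{supp}\xi$. Thus the vector $\eta-\xi$ determines $\operatorname{supp}\xi$. It determines $\operatorname{supp}\eta$ in the same way, and therefore it determines the solution. Corollary 1 gives $D_m\ge2\cdot8237^{\lfloor(m-2)/8\rfloor}$.

*Upper bound.* Let $P\subset\mathbb R^n$ be a full-dimensional polytope with facet inequalities $\langle f^i,\zeta\rangle\le c_i$, $1\le i\le m$. We show that $D(P)\le9\cdot3.993^m$.

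*Case 1: $n\le0.64\,m$.* For a double normal $(\xi,\eta)$, consider the two faces on which $\langle\eta-\xi,\cdot\rangle$ is minimal and maximal. The vector $\eta-\xi$ is orthogonal to both, so it is the shortest vector from the affine hull of the first to that of the second. It is thus determined by the two faces.

The polar of $P$ with respect to an interior point has $m$ vertices and as many faces as $P$. Apply Lemma 4 to it with $s=1$, $\kappa=0.64$, $t=0.94$. Since
$$2\cdot0.94^{-0.32}\cdot1.06^{-0.36}<1.998,$$
we get $D(P)\le(3\cdot1.998^m)^2\le9\cdot3.993^m$.

*Case 2: $n>0.64\,m$.* For a double normal, write
$$\xi-\eta=\sum_i\alpha_if^i,\qquad\eta-\xi=\sum_i\beta_if^i,$$
where $\alpha,\beta\ge0$ are supported on constraints active at $\xi$ and at $\eta$, respectively. Let $J=\operatorname{supp}\alpha$ and $L=\operatorname{supp}\beta$. Setting the constraints in $J$, or those in $L$, to equality defines two affine subspaces. The vector $\eta-\xi$ joins them and is orthogonal to both. Hence it is determined by $(J,L)$.

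We count these pairs by means of a Gale transform. Let $v^1,\dots,v^m\in\mathbb R^{m-n}$ be the columns of a matrix whose rows form a basis of the linear dependencies among the $f^i$. The dependencies are then the vectors $(\langle v^i,\lambda\rangle)_i$ with $\lambda\in\mathbb R^{m-n}$. Since $P$ is bounded, one of them is positive. So suitable positive multiples $\bar v^i$ of the $v^i$ lie in a common affine hyperplane. Their convex hull $R$ has at most $m$ vertices and dimension less than $0.36\,m$.

The vector $\alpha+\beta$ is a nonnegative dependency. Its zero set is therefore $\{i:\bar v^i\in F\}$ for some face $F$ of $R$, possibly empty. This set is the complement of $J\cup L$, and it has at least $1+\dim F$ elements. Each remaining index belongs to $J$ only, to $L$ only, or to both. Consequently
$$D(P)\le\sum_F3^{\,m-1-\dim F}.$$
Apply Lemma 4 with $s=1/3$, $\kappa=0.36$, $t=0.88$. Since
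$$4\cdot0.88^{-0.18}\cdot1.04^{-0.64}<3.993,$$
we obtain $D(P)\le3^m+2\cdot3.993^m$. □

*Remark 1.* The upper bound in Theorem 5 concerns polytopes only. It shows that the lower bounds obtained from double normals in Section 4 cannot reach the exponential rate of $s_p$, whichever polytopes are used. Whether every cone with $p$ generators has $O((4-\varepsilon)^p)$ proper critical angles, for some absolute $\varepsilon>0$, remains open.
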